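# On a Short Proof of the Equivalence of Asymptotic Exponential Family and Exponential Family of Markov Kernels

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Exponential families have been carried over to Markov chains in two ways. One way prescribes the form of a single transition. It leads to the exponential family (e-family) of Markov kernels, due to Nakagawa and Kanaya [7] for one parameter and to Nagaoka [6] in general, and studied further by Hayashi and Watanabe [2].

The other way prescribes the likelihood of a long string up to a remainder. It leads to the asymptotic exponential family of Takeuchi and Barron [8], which goes back to Ito and Amari [4]. Takeuchi and Nagaoka [9] showed that the two notions agree for first-order chains on a finite strongly connected graph. Theirs is the only earlier proof we know of; see [10] for more history. For the main implication, they normalize the remainder by two integrations and recover the statistic from finitely many parameter values. They then split the remainder into one-step terms and build a potential from a system of connecting paths.

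This note replaces those steps by one observation. *The Hessian of the remainder, divided by the path length, is a linear function of the Markov type.* Since it tends to zero, it vanishes on stationary types, and an orthogonal projection then gives the e-family (Lemma 2). For the converse we telescope as in [6, 9], and supply a uniform bound that is left implicit in [9].

The definition in [9] controls the remainder only where a statistic and its mean stay away from a boundary. For an artificial statistic this can make the definition vacuous (Section 3). We prove the equivalence, with no further hypothesis, when the statistic is an average over transitions, which is the case used in [9]. We also prove it for every statistic with the non-degeneracy property (R) on which the proof in [9] relies.

## 2 Exponential Family of Markov Kernels and Balanced Functions

Fix a finite strongly connected directed graph $(\mathcal X,\mathcal E)$. Let $\mathcal M=\{w_\theta:\theta\in\mathbb R^m\}$ be a family of Markov kernels with $w_\theta(y|x)>0$ exactly when $xy\in\mathcal E$. We view $\log w_\theta$ as a vector in $\mathbb R^{\mathcal E}$, with the inner product $\langle a,b\rangle=\sum_{xy\in\mathcal E}a(xy)b(xy)$ and its norm $\|\cdot\|$. Put

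$$\hat{\mathcal K}=\{xy\mapsto K(y)-K(x):K\in\mathbb R^{\mathcal X}\}\subset\mathbb R^{\mathcal E}.$$

The family $\mathcal M$ is an *e-family of Markov kernels* [6] if

$$\log w_\theta(y|x)=F_0(xy)+\theta\cdot\boldsymbol F(xy)+K_\theta(y)-K_\theta(x)-\psi(\theta)\qquad(xy\in\mathcal E)\tag{1}$$

for some $F_0,F_1,\dots,F_m\in\mathbb R^{\mathcal E}$, $K_\theta\in\mathbb R^{\mathcal X}$ and $\psi(\theta)\in\mathbb R$. Here $\boldsymbol F=(F_1,\dots,F_m)$, and we write $\langle a,\boldsymbol F\rangle=(\langle a,F_i\rangle)_{i=1}^m$. The $F_i$ need not be independent, and the graph may be periodic.

Call $b\in\mathbb R^{\mathcal E}$ *balanced* if $\sum_y b(yx)=\sum_y b(xy)$ for every $x$, and let $\mathcal B$ be the space of balanced functions. As observed in [6, Section 3], the identity

$$\sum_{xy}b(xy)\big(K(y)-K(x)\big)=\sum_xK(x)\Big(\sum_y b(yx)-\sum_y b(xy)\Big)$$

shows that $\mathcal B$ and $\hat{\mathcal K}$ are orthogonal complements.

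Let $\mathcal P$ be the set of probability vectors in $\mathcal B$, and $\mathcal P_+$ the set of strictly positive ones. The stationary pair distribution $\mu_\theta$ of $w_\theta$ belongs to $\mathcal P_+$. Hence the affine hull of $\mathcal P$ is a translate of

$$\mathcal B_0=\{b\in\mathcal B:\langle b,1\rangle=0\}=(\hat{\mathcal K}+\mathbb R1)^\perp .$$

Moreover, *the rational points of $\mathcal P_+$ span $\mathcal B$*. Indeed, the positive vectors form a nonempty open subset of $\mathcal B$, and rational points are dense in $\mathcal B$ because it is defined by integer equations. So the positive rational vectors span $\mathcal B$, and each can be rescaled into $\mathcal P_+$.

## 3 Asymptotic Exponential Family and Its Statistic

A *path* of length $n\ge1$ is a string $x_0^n=x_0x_1\cdots x_n$ with $x_{t-1}x_t\in\mathcal E$ for all $t$. The Markov model $S$ of $\mathcal M$ consists of the distributions

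$$p_\theta(x_1^n|x_0)=\prod_{t=1}^nw_\theta(x_t|x_{t-1}).\tag{2}$$

Consider a representation, valid on all paths, of the form

$$\log p_\theta(x_1^n|x_0)=n\big(\theta\cdot\boldsymbol V(x_0^n)+C(x_0^n)-\psi(\theta)\big)+U_\theta(x_0^n),\tag{3}$$

where $U_\theta$ is twice differentiable in $\theta$. Let $\eta^{(n)}(\theta)=E_\theta\boldsymbol V(x_0^n)$, the expectation being taken for the stationary chain. Let $H_n$ be the convex hull of the values of $\boldsymbol V$ on paths of length $n$, and put $H=\bigcup_k\bigcap_{n\ge k}H_n$. Following [9], $S$ is an *asymptotic exponential family* with statistic $\boldsymbol V$ if it has a representation (3) such that

$$\lim_{n\to\infty}\ \sup_{\theta:\,\eta^{(n)}(\theta)\in L}\ \sup_{x_0^n:\,\boldsymbol V(x_0^n)\in L}\ \frac1n\big|\partial_i\partial_jU_\theta(x_0^n)\big|=0\tag{4}$$

for all $i,j$ and every compact $L\subset H^\circ$.

Here $\partial_i=\partial/\partial\theta_i$, an empty supremum is zero, and $H^\circ$ is the relative interior of $H$. This equals the ordinary interior whenever the latter is nonempty. An empty interior would make (4) say nothing.

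### The Role of the Statistic

Some restriction on $\boldsymbol V$ must be understood, as the following example shows.

**Example.** Take any smooth one-parameter family of positive kernels on $\{0,1\}$. Let $V=0$ on the all-zero paths and $V(x_0^n)=2x_n-1$ on all other paths. Put $C=0$ and $\psi(\theta)=-\log w_\theta(0|0)$, and define $U_\theta$ by (3). Then $H=[-1,1]$. Only the all-zero paths have $V\in H^\circ$, and $U_\theta=0$ on them, so (4) holds. Yet (1) fails in general, since it forces $\log w_\theta(0|0)-\log w_\theta(1|1)$ to be affine in $\theta$.

To state the restriction, define the *Markov type* $\tau(x_0^n)\in\mathbb R^{\mathcal E}$ by

$$\tau(x_0^n)(xy)=\frac1n\#\{t:x_{t-1}x_t=xy\}.$$

We call $\boldsymbol V$ an *edge average* if $\boldsymbol V(x_0^n)=\langle\tau(x_0^n),\boldsymbol F\rangle$ for some fixed $\boldsymbol F$. In [9, Section 4], the set $H$ and the constraint $\boldsymbol V\in L$ are evaluated for such a statistic, namely the one with $F_i=\log(w_{e_i}/w_0)$, where $e_i$ is the $i$th unit vector.

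For a general statistic we use the following condition.

> **(R)** For every $\theta$ and every rational $\mu\in\mathcal P_+$, there are a compact $L\subset H^\circ$ and arbitrarily long paths $x_0^n$ of type $\mu$ with $\eta^{(n)}(\theta)\in L$ and $\boldsymbol V(x_0^n)\in L$.

This asks no more than the proof of Lemma 4 in [9], which applies the remainder estimate at every $\theta$ to the repetitions of every closed path that uses all edges.

## 4 Equivalence of the Two Notions of E-Family

**Theorem 1** Let $\mathcal M=\{w_\theta:\theta\in\mathbb R^m\}$ be a family of Markov kernels whose common support is a finite strongly connected graph, and let $S$ be its Markov model. The following are equivalent.

- (a) $\mathcal M$ is an e-family of Markov kernels.
- (b) $S$ is an asymptotic exponential family whose statistic is an edge average.
- (c) $S$ is an asymptotic exponential family whose statistic satisfies (R).

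This is Theorem 1 of [9], with the convention on the statistic made explicit. Lemmas 1, 2 and 3 below give (b)⇒(c), (c)⇒(a) and (a)⇒(b), respectively.

We use two classical facts.

*Euler's theorem.* A finite strongly connected directed multigraph with equal in-degree and out-degree at each vertex has a closed path that uses every edge exactly once. If $\mu\in\mathcal P_+$ and $n\mu$ is integer-valued, apply this to $n\mu(xy)$ copies of each edge $xy$. It follows that every rational $\mu\in\mathcal P_+$ is the type of arbitrarily long paths. This use of Euler's theorem is standard for Markov types; see [5].

*The Perron–Frobenius theorem* [3, Chapter 8]. For $G\in\mathbb R^{\mathcal E}$, the matrix with entries $e^{G(xy)}$ on $\mathcal E$ and $0$ elsewhere has a unique positive right eigenvector $r_G$ with sum one, and its eigenvalue is algebraically simple. By the implicit function theorem, $r_G$ is therefore a smooth function of $G$.

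The first lemma only checks that the constraints in (4) are harmless for an edge average.

**Lemma 1** If $\boldsymbol V=\langle\tau,\boldsymbol F\rangle$, then $\eta^{(n)}(\theta)=\langle\mu_\theta,\boldsymbol F\rangle$, $H=\{\langle\mu,\boldsymbol F\rangle:\mu\in\mathcal P\}$, and (R) holds.

*Proof:* Each $\mu\in\mathcal P$ is the pair distribution of a stationary Markov chain. Under that chain $E\boldsymbol V(x_0^n)=\langle\mu,\boldsymbol F\rangle$, so this point lies in every $H_n$. The case $\mu=\mu_\theta$ gives $\eta^{(n)}(\theta)$.

Conversely, a point of $H$ equals $\langle\nu_n,\boldsymbol F\rangle$ for all large $n$, where $\nu_n$ is a convex combination of types of length $n$. Such a $\nu_n$ is balanced up to an error $1/n$ at each vertex, so any limit point of $(\nu_n)$ lies in $\mathcal P$. This identifies $H$.

The map $\mu\mapsto\langle\mu,\boldsymbol F\rangle$ takes the affine hull of $\mathcal P$ onto that of $H$. Surjective affine maps are open, so it takes $\mathcal P_+$ into $H^\circ$. By Euler's theorem, (R) holds with $L=\{\langle\mu_\theta,\boldsymbol F\rangle,\langle\mu,\boldsymbol F\rangle\}$. ∎

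The next lemma is the main implication. From [9] it keeps the idea of testing the remainder on long closed paths that use all edges.

**Lemma 2** If (3), (4) and (R) hold, then $\mathcal M$ is an e-family of Markov kernels.

*Proof:* Put $g_\theta=\log w_\theta+\psi(\theta)\in\mathbb R^{\mathcal E}$. By (2) and (3),

$$\langle\tau(x_0^n),g_\theta\rangle=\theta\cdot\boldsymbol V(x_0^n)+C(x_0^n)+\frac1nU_\theta(x_0^n).$$

The case $n=1$ shows that $g_\theta$ is twice differentiable in $\theta$. Differentiating twice, we get

$$\langle\tau(x_0^n),\partial_i\partial_jg_\theta\rangle=\frac1n\partial_i\partial_jU_\theta(x_0^n).\tag{5}$$

Fix $\theta$ and a rational $\mu\in\mathcal P_+$. Along the paths given by (R), the left side of (5) is the constant $\langle\mu,\partial_i\partial_jg_\theta\rangle$, while the right side tends to zero by (4). So this constant is zero. These $\mu$ span $\mathcal B$, hence $\partial_i\partial_jg_\theta\perp\mathcal B$.

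Let $\Pi$ be the orthogonal projection onto $\mathcal B$. All second derivatives of $\theta\mapsto\Pi g_\theta$ vanish, so $\Pi g_\theta=F_0+\theta\cdot\boldsymbol F$ for some $F_0$ and $\boldsymbol F$. Since $g_\theta-\Pi g_\theta\in\mathcal B^\perp=\hat{\mathcal K}$, this is (1). ∎

For the converse, the telescoping identity is that of [6, Eq. (4)] and [9, Lemma 6]. Because (4) is uniform over $\{\theta:\eta^{(n)}(\theta)\in L\}$, we also need a bound on that set. We adapt the familiar argument for ordinary exponential families (cf. [1]).

**Lemma 3** If $\mathcal M$ is an e-family of Markov kernels, then (3) and (4) hold with an edge average $\boldsymbol V$.

*Proof:* In (1) we may assume $F_1,\dots,F_m\in\mathcal B_0$, since their components in $\hat{\mathcal K}+\mathbb R1$ can be absorbed into $K_\theta$ and $\psi$. Summing (1) along a path gives (3) with

$$\boldsymbol V=\langle\tau,\boldsymbol F\rangle,\qquad C=\langle\tau,F_0\rangle,\qquad U_\theta(x_0^n)=K_\theta(x_n)-K_\theta(x_0).$$

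The equations $\sum_yw_\theta(y|x)=1$ say that $e^{K_\theta}$ is a positive eigenvector of the matrix associated with $G=F_0+\theta\cdot\boldsymbol F$. Hence $U_\theta(x_0^n)=\log\big(r_G(x_n)/r_G(x_0)\big)$, which is one of finitely many smooth functions of $\theta\cdot\boldsymbol F\in\mathbb R^{\mathcal E}$. By the chain rule, (4) follows once $\theta\cdot\boldsymbol F$ is shown to be bounded on the set where $\eta=\langle\mu_\theta,\boldsymbol F\rangle\in L$.

By Lemma 1, any $v\in H$ is $\langle\mu,\boldsymbol F\rangle$ for some $\mu\in\mathcal P$. Since $\mu-\mu_\theta\in\mathcal B_0$, equation (1) gives

$$\theta\cdot(v-\eta)=\langle\mu-\mu_\theta,\ \log w_\theta-F_0\rangle\le\log|\mathcal X|+2\max|F_0|.\tag{6}$$

The inequality holds because $\log w_\theta\le0$ and because $-\langle\mu_\theta,\log w_\theta\rangle$ is a conditional entropy, hence at most $\log|\mathcal X|$.

As $L$ is compact in $H^\circ$, there is an $\varepsilon>0$ such that $\eta+\langle b,\boldsymbol F\rangle\in H$ whenever $\eta\in L$, $b\in\mathcal B_0$ and $\|b\|\le\varepsilon$. If $\theta\cdot\boldsymbol F\ne0$, take $b=\varepsilon\,\theta\cdot\boldsymbol F/\|\theta\cdot\boldsymbol F\|$ and $v=\eta+\langle b,\boldsymbol F\rangle$. The left side of (6) is then $\varepsilon\|\theta\cdot\boldsymbol F\|$, which gives the required bound. ∎

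Theorem 1 is now proved.

**Remark.** In [9] the remainder is further normalized so that $U_\theta/n$ and $\partial_iU_\theta/n$ also tend to zero in the sense of (4). Theorem 1 holds for that form of the definition as well. Lemma 2 does not use the normalization. In Lemma 3, $U_\theta$ and its first two derivatives are bounded on $\{\theta:\eta\in L\}$, uniformly over all paths.
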